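\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\wstar}{\overset{*}{\rightharpoonup}}

\title{A Parabolicity Criterion for Strategic Bands in Nonlocal Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McAlister, Fefferman, and Mengesha modeled spatial coordination by a nonlinear nonlocal diffusion equation and showed that, on a bounded domain, its bounded stationary solutions are simple functions. We determine when this rigidity holds on an arbitrary domain. Let the interaction kernel be symmetric, $L^1$-continuous, and positive near the diagonal. Let the recognition function have a finite radius of recognition, be $C^2$ within that radius, and have a maximum of finite order $p$ at zero. Then every bounded stationary solution is locally simple if and only if the kernel is $p$-parabolic. In that case the forces between players vanish locally, in time average, along every bounded solution. Otherwise some bounded stationary solution uses a continuum of strategies. For the Gaussian kernel on $\R^n$ and the standard bump function, bounded strategic gradients do not exist at equilibrium for $n\le2$, and they exist as stable local Nash equilibria for every $n\ge3$.
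\end{abstract}

\section{Introduction}\label{sec:intro}

Speakers adjust their accents to those they hear, and communities settle on shared customs. In such coordinating systems a player gains by acting like its neighbors. When strategies vary continuously, one may ask whether this incentive by itself can hold a gradual change of strategy across space in place. McAlister, Fefferman, and Mengesha \cite{MFM} call such a change a \emph{strategic gradient}. They study it through the equation
\begin{equation}\label{eq:main}
u_t=g[u],\qquad g[u](x)=\int_\Omega K(x,y)\,\rho'(u(x)-u(y))\,dy .
\end{equation}
Here $u(x,t)$ is the strategy of player $x\in\Omega\subset\R^n$, the kernel $K$ measures how strongly two players interact, and the recognition function $\rho$ gives the payoff of an interaction.

Their answer is negative on bounded domains. If $K$ is symmetric, $L^1$-continuous up to the boundary, and positive near the diagonal, then bounded stationary solutions are simple functions \cite[Theorem 7.2]{MFM}. If $K$ has a positive lower bound, the values are separated by the radius of recognition \cite[Theorem 7.3]{MFM}. On an unbounded domain they point out the unbounded solution $u(x)=x$, but they do not treat bounded solutions there.

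We replace boundedness of the domain by a condition that is necessary and sufficient. Suppose that $K$ is symmetric, $L^1$-continuous, and positive near the diagonal. Suppose that $\rho$ is $C^2$ within its radius of recognition and has a maximum of order $p$ at zero; the usual case is $p=2$. Our main result, Theorem~\ref{thm:main}, says that all bounded stationary solutions are locally simple exactly when $K$ is $p$-parabolic, that is, when bounded sets have zero $p$-capacity. For a Gaussian kernel on $\R^n$ this means $n\le p$. When parabolicity fails and $n\ge2$, we construct a bounded stationary solution that is continuous and nonconstant on an open convex set. It can be made a stable local Nash equilibrium when $\rho''<0$ at two opposite points beyond half the radius of recognition. This holds for the bump function used in the experiments of \cite{MFM}.

Section~\ref{sec:setup} gives the background and the precise hypotheses. Section~\ref{sec:analysis} analyzes parabolic and non-parabolic kernels, and Section~\ref{sec:examples} gives examples of each. Section~\ref{sec:stationary} contains the characterization of stationary solutions, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in Appendix~\ref{app}.

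\section{Model setup}\label{sec:setup}

\subsection{Game-theoretic background}

Against a profile $u$, a player $x$ who uses strategy $s$ earns $\int_\Omega K(x,y)\rho(s-u(y))\,dy$. Equation \eqref{eq:main} is the small-step limit of myopic best response with a quadratic cost of adjustment \cite[Proposition 2.1]{MFM}. A profile is a \emph{local Nash equilibrium} if, for some $r>0$, almost no player gains by changing strategy by at most $r$. By the first-order condition, such a profile is \emph{stationary}: $g[u]=0$ almost everywhere.

In opinion dynamics, \eqref{eq:main} is a bounded confidence model. For populations of finite mass with symmetric interactions, Hendrickx and Olshevsky \cite{HO} used convex Lyapunov functions to prove convergence in distribution. They obtained convergence to separated clusters when all agents with nearby opinions attract each other uniformly. Blondel, Hendrickx, and Tsitsiklis \cite{BHT} tested the stability of clusters by placing an agent of small weight between two of them, and similar bridges appear in the simulations of \cite{SFH}. Our construction also uses a small mediating group.

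The other ideas that we borrow come from potential theory. On graphs, $p$-parabolicity is equivalent to the constancy of nonnegative $p$-superharmonic functions; see \cite{AFS} and its references. The cutoff argument behind such Liouville theorems is classical, and Ros-Oton and Sire \cite{RS} give a nonlocal version in the plane. Gallay and Slijep\v{c}evi\'c \cite{GS} showed that extended dissipative systems in dimension at most two spend most of their time near equilibria. It is also classical that joining two transient networks by one edge produces a nonconstant bounded harmonic function \cite{LP}.

Transience alone does not produce such a function. For the linear equation with a Gaussian kernel, bounded stationary solutions are constant in every dimension \cite{CD}. The main new point here is that the nonlinearity allows a non-parabolic population to split into two interlaced non-parabolic populations that interact only through mediators.

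\subsection{The player space}

Let $\Omega\subset\R^n$ be open and connected, and possibly unbounded. All sets and functions are measurable. Write $K(x,A)=\int_AK(x,y)\,dy$ and $k(x)=K(x,\Omega)$. We always assume (K1), and we assume (K2) where stated.
\begin{itemize}
\item[(K1)] $K(x,y)=K(y,x)\ge0$ and $\bar k:=\sup k<\infty$.
\item[(K2)] The map $x\mapsto K(x,\cdot)$ is continuous from $\Omega$ into $L^1(\Omega)$, and $k>0$ everywhere. Each point of $\Omega$ lies in an open ball $U\subset\Omega$ with $K>0$ a.e.\ on $U\times U$.
\end{itemize}

Fix a real number $p\ge2$ and put $\langle z\rangle=|z|^{p-2}z$. A \emph{cutoff} on $A\subset\Omega$ is a function $\phi:A\to[0,1]$ that vanishes outside a bounded set. It need not vanish near $\partial\Omega$. Let
\[
\E_A(\phi)=\iint_{A\times A}K(x,y)|\phi(x)-\phi(y)|^p\,dy\,dx,\qquad \E=\E_\Omega .
\]
Then $\E_A^{1/p}$ is a seminorm, and
\begin{equation}\label{eq:Lp}
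\E_A(w)\le 2^p\,\bar k\,\|w\|_{L^p(A)}^p .
\end{equation}
The kernel is \emph{$p$-parabolic} if, for each bounded $B\subset\Omega$, there are cutoffs $\phi$ on $\Omega$ with $\phi=1$ on $B$ and $\E(\phi)$ arbitrarily small.

\subsection{The strategy space}

Strategies are real numbers. Put $f=-\rho'$. We always assume (R1), which is the hypothesis on $\rho$ in \cite[Theorem 7.2]{MFM}. We assume (R2) or (R3) where stated.
\begin{itemize}
\item[(R1)] $f$ is Lipschitz with constant $L$. For some radius of recognition $a\in(0,\infty)$, we have $zf(z)>0$ when $0<|z|<a$ and $f(z)=0$ when $|z|\ge a$.
\item[(R2)] There are $C_0,\sigma_0>0$ such that, for $|z|\le\sigma_0$,
\[
|f(z)|\le C_0|z|^{p-1},\qquad |f(-z)|\le(1+C_0|z|)\,|f(z)| .
\]
\item[(R3)] $\rho\in C^2((-a,a))$, and $f'(z)=\kappa(p-1)|z|^{p-2}+O(|z|^{p-1})$ as $z\to0$, for some $\kappa>0$.
\end{itemize}
Every even $\rho$ satisfying (R1) satisfies (R2) with $p=2$. Condition (R3) is what we mean by a maximum of order $p$. It gives
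\begin{equation}\label{eq:expansion}
f(z)=\kappa\langle z\rangle\,(1+O(|z|)),
\end{equation}
so it implies (R2). If $\rho$ is smooth on $(-a,a)$ and not flat at $0$, then (R3) holds with $p$ the order of its first nonzero derivative at $0$. We do not require $\rho$ to be even.

A \emph{solution} is a function on $\Omega\times[0,\infty)$ that satisfies $u(x,t)=u(x,0)+\int_0^tg[u](x,s)\,ds$ for a.e.\ $x$ and all $t$. Since $g$ is Lipschitz on $L^\infty(\Omega)$, bounded data give global solutions. We will use the following maximum principle. If $w(\cdot,0)$ and $w_t$ are bounded and
\begin{equation}\label{eq:max}
w_t(x,t)\le L\int_\Omega K(x,y)\,(w(y,t)-w(x,t))_+\,dy,
\end{equation}
then $w\le m:=\operatorname{ess\,sup}w(\cdot,0)$. Indeed, $e(t)=\|(w(\cdot,t)-m)_+\|_\infty$ satisfies $e(t)\le L\bar k\int_0^te$, so $e=0$. Taking $w=\pm u$ shows that solutions with bounded data stay bounded.

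A profile $u$ is \emph{banded} if
\[
u(x)=u(y)\quad\text{or}\quad|u(x)-u(y)|\ge a\qquad\text{for a.e.\ }(x,y)\text{ with }K(x,y)>0 .
\]
Banded profiles are stationary, because every pairwise force vanishes. A profile is \emph{locally simple} if each point of $\Omega$ has a neighborhood in which it takes finitely many values, up to a null set.

\section{Model analysis}\label{sec:analysis}

\subsection{Parabolic kernels}

When $\rho$ is not even, the forces that two players exert on each other do not cancel. In a thin range of strategies the defect can be absorbed.

\begin{lemma}[Pairwise dissipation]\label{lem:pair}
Assume \textup{(R2)} and let $\sigma=\min\{\sigma_0,1/(2C_0)\}$. There is a constant $C_1$ with the following property. Let $c\in\R$, $s'<s\le c+\sigma$, and $\xi,\xi'\in[0,1]$. Put $z=s-s'$, $v=(s-c)_+$, and $v'=(s'-c)_+$. Then
\[
\xi^pvf(z)-(\xi')^pv'|f(-z)|\ \ge\ \tfrac14\xi^p(v-v')f(z)-C_1|\xi-\xi'|^p .
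\]
\end{lemma}

Call a bounded function $F(x,y,t)\ge0$ \emph{negligible} if, for every bounded $B\subset\Omega$,
\[
\lim_{T\to\infty}\frac1T\int_0^T\iint_{B\times B}KF\,dy\,dx\,dt=0 .
\]
The same limit then holds over $B\times\Omega$ and $\Omega\times B$, because $\iint_{B\times(\Omega\setminus B')}K\to0$ as the bounded set $B'$ increases to $\Omega$. A uniform limit of negligible functions is negligible. Applying Lemma~\ref{lem:pair} to one range of strategies after another, from the top down, gives the next lemma.

\begin{lemma}[Collapse above each level]\label{lem:level}
Assume \textup{(R2)} and let $K$ be $p$-parabolic. Let $u$ be a solution that is bounded above. For every $c\in\R$ and every compact interval $I\subset(0,a)$, the indicator of
\[
\{(x,y,t):u(x,t)>c,\ u(x,t)-u(y,t)\in I\}
\]
is negligible.
\end{lemma}

\begin{theorem}[Collapse in time average]\label{thm:collapse}
Assume \textup{(R2)} and let $K$ be $p$-parabolic. For every bounded solution $u$ and every bounded $B\subset\Omega$,
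\begin{equation}\label{eq:collapse}
\lim_{T\to\infty}\frac1T\int_0^T\int_B\int_\Omega K(x,y)\,|\rho'(u(x,t)-u(y,t))|\,dy\,dx\,dt=0 .
\end{equation}
In particular, every bounded time-periodic solution is stationary.
\end{theorem}

\begin{proof}
Let $z=u(x,t)-u(y,t)$. Lemma~\ref{lem:level} with $c<\inf u$, together with the symmetry of $K$, shows that $|f(z)|\chi_{\{|z|\in I\}}$ is negligible. These functions converge uniformly to $|f(z)|$ as $I$ increases to $(0,a)$, which proves \eqref{eq:collapse}. For a periodic solution, \eqref{eq:collapse} forces the integrand to vanish a.e.
\end{proof}

The collapse result \cite[Corollary 3.10]{MFM} gives integrability in time, but it requires even $\rho$ and square integrable data. Theorem~\ref{thm:collapse} requires no decay at infinity.

\subsection{Non-parabolic kernels}

In the next three lemmas, $K$ satisfies (K2) and is not $p$-parabolic. The first is the analogue of a standard fact about graphs \cite{AFS}.

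\begin{lemma}[Cutoffs of small energy]\label{lem:small}
If $\phi_j$ are cutoffs on $\Omega$ with $\E(\phi_j)\to0$, then $\int_B\phi_j\to0$ for every bounded $B\subset\Omega$.
\end{lemma}

Since the player space has no atoms, it can be divided into two parts that inherit this property. Fix a function $\theta:\Omega\to[\theta_*,1-\theta_*]$ with $\theta_*>0$, and put $\theta^-=\theta$ and $\theta^+=1-\theta$. Fix also bounded sets $D_j\subset\Omega$ with $|D_j|\to0$. Weak-$*$ limits are taken in $L^\infty(\Omega)$.

\begin{lemma}[Splitting the population]\label{lem:split}
There are partitions $\Omega\setminus D_j=A_j^-\cup A_j^+$ with $\chi_{A_j^\pm}\wstar\theta^\pm$ such that the following holds for each sign. If $\psi_j$ are cutoffs on $A_j^\pm$ with $\E_{A_j^\pm}(\psi_j)\to0$, then $\int_{B\cap A_j^\pm}\psi_j\to0$ for every bounded $B$.
\end{lemma}

After a locally small set is removed, each part can resist a steady pull from $D_j$ with a bounded displacement.

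\begin{lemma}[Barriers]\label{lem:barrier}
Let $M>0$. There are disjoint sets $G_j^-,G_j^+\subset\Omega\setminus D_j$ with $\chi_{G_j^\pm}\wstar\theta^\pm$, and functions $h_j^\pm:G_j^\pm\to[0,1]$, such that for every $x\in G_j^\pm$,
\[
K(x,G_j^\pm)>0,\qquad \int_{G_j^\pm}K(x,y)\,\langle h_j^\pm(x)-h_j^\pm(y)\rangle\,dy\ \ge\ M\,K(x,D_j).
\]
\end{lemma}

A concave change of variable, in the spirit of the Cole--Hopf transformation, turns these functions into barriers for \eqref{eq:main}.

\begin{lemma}[Change of variable]\label{lem:change}
Assume \textup{(R3)}. There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the function $b(h)=\epsilon(h-h^2/4)$ satisfies
\[
\pm f\big(\pm(b(h)-b(h'))\big)\ \ge\ \kappa\,\epsilon^{p-1}(1-h/2)^{p-1}\langle h-h'\rangle\qquad\text{for all }h,h'\in[0,1].
\]
\end{lemma}

\section{Analytical examples}\label{sec:examples}

Parabolicity can be checked directly for the usual kernels. The following criteria are of a familiar type, and we prove them in the appendix for completeness.

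\begin{proposition}[Criteria for parabolicity]\label{prop:criteria}
Let $C,\lambda,\delta$ denote positive constants.
\begin{itemize}
\item[(a)] If $\iint K<\infty$, and in particular if $|\Omega|<\infty$, then $K$ is $p$-parabolic.
\item[(b)] If $n\le p$ and $K(x,y)\le C(1+|x-y|)^{-2n}$, then $K$ is $p$-parabolic.
\item[(c)] Let $\Omega=\R^n$. Then $K$ is not $p$-parabolic if $n>p$ and $K(x,y)\ge\lambda$ for $|x-y|<\delta$. The same holds if $K(x,y)\ge\lambda(1+|x-y|)^{-n-\gamma}$ with $0<\gamma<n$.
\end{itemize}
\end{proposition}

\section{Stationary solutions}\label{sec:stationary}

\subsection{Characterizing stationary solutions}

The rigidity statement needs neither continuity nor positivity of the kernel.

\begin{theorem}[Stationary solutions are banded]\label{thm:banded}
Assume \textup{(R2)} and let $K$ be $p$-parabolic. Every stationary solution that is bounded above or bounded below is banded.
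\end{theorem}

\begin{proof}
Replacing $u$ by $-u$ and $f(z)$ by $-f(-z)$ preserves the hypotheses, so assume that $u$ is bounded above. A negligible function that does not depend on time vanishes a.e.\ on $\{K>0\}$. Apply Lemma~\ref{lem:level} along sequences $c\to-\infty$ and $I\uparrow(0,a)$, and use the symmetry of $K$.
\end{proof}

\begin{proposition}[Counting bands]\label{prop:count}
Let $u$ be banded, and let $K>0$ a.e.\ on $U\times U$. Then distinct points of the essential range of $u|_U$ are at least $a$ apart. If $u$ has finite oscillation $R$, it takes at most $\lfloor R/a\rfloor+1$ values on $U$, up to a null set.
\end{proposition}

\begin{proof}
Suppose that $c,c'$ lie in the essential range and $0<|c-c'|<a$. The preimages of small neighborhoods of $c$ and $c'$ have positive measure, and their product contradicts bandedness. The count follows because $u$ lies in its essential range a.e.
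\end{proof}

If $\Omega$ is bounded and $K>0$ for $|x-y|<\delta$, then finitely many such sets $U$ cover $\Omega$, and we recover the conclusion of \cite[Theorem 7.2]{MFM}. If $K$ is positive and $p$-parabolic, we obtain the conclusion of \cite[Theorem 7.3]{MFM} on any domain and with no lower bound on $K$. Those two theorems do not assume (R2), and the second does not assume symmetry, so on bounded domains they cover some cases that ours do not.

We now turn to the converse.

\begin{theorem}[Existence of strategic gradients]\label{thm:gradient}
Assume \textup{(K2)} and \textup{(R3)}, and suppose that $K$ is not $p$-parabolic. Then there is a profile $u:\Omega\to[-a,2a]$ with $g[u]=0$ everywhere and with the following property. For some bounded open convex set $V$ with $\overline V\subset\Omega$, the profile agrees with a nonconstant continuous function $\tilde u:V\to\R$ on a dense open set $D\subset V$. If $n\ge2$, then $D=V$.
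\end{theorem}

In the proof, two interlaced populations play strategies more than $a$ apart, so they exert no force on each other. The players in $D$ are attracted by both. The proportion in which a player of $D$ sees the two populations depends on its position, and so does the strategy at which the attractions balance. The barriers keep the two populations from being drawn together.

\begin{theorem}[Stable strategic gradients]\label{thm:stable}
In Theorem~\ref{thm:gradient}, suppose also that $\rho''(\alpha)<0$ and $\rho''(-\alpha)<0$ for some $\alpha\in(a/2,a)$. Then $u$ and a number $r>0$ can be chosen so that:
\begin{itemize}
\item[(a)] no player gains by changing strategy by at most $r$;
\item[(b)] every solution $v$ with $\|v(\cdot,0)-u\|_\infty<r/2$ satisfies $\|v(\cdot,t)-u\|_\infty\le\|v(\cdot,0)-u\|_\infty$ for all $t\ge0$.
\end{itemize}
\end{theorem}

The two directions combine to give the main result.

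\begin{theorem}[Parabolicity characterizes strategic bands]\label{thm:main}
Let $\Omega\subset\R^n$ be any domain, and assume \textup{(K1)}, \textup{(K2)}, \textup{(R1)}, and \textup{(R3)}. The following are equivalent.
\begin{itemize}
\item[(i)] $K$ is $p$-parabolic.
\item[(ii)] Every bounded solution satisfies \eqref{eq:collapse} for all bounded $B\subset\Omega$.
\item[(iii)] Every bounded stationary solution is banded.
\item[(iv)] Every bounded stationary solution is locally simple.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:collapse} gives (i)$\Rightarrow$(ii), and applying \eqref{eq:collapse} to a stationary solution gives (ii)$\Rightarrow$(iii). Proposition~\ref{prop:count} and (K2) give (iii)$\Rightarrow$(iv). If (i) fails, take $u$ from Theorem~\ref{thm:gradient}. Every nonempty open subset of $V$ meets $D$ in positive measure, so the essential range of $u|_V$ contains the nondegenerate interval $\tilde u(V)$. Since $\overline V$ is a compact subset of $\Omega$, (iv) fails.
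\end{proof}

\begin{corollary}[Critical dimension]\label{cor:dim}
Assume \textup{(R3)}, and let $\Omega=\R^n$ and $K(x,y)=J(x-y)$ with $J\ge0$ even.
\begin{itemize}
\item[(a)] Let $J$ be Gaussian, or let it be bounded, compactly supported, and bounded away from zero near $0$. Then \textup{(i)--(iv)} hold if and only if $n\le p$.
\item[(b)] Let $J(w)$ be comparable to $(1+|w|)^{-n-\gamma}$ with $\gamma>0$. Then \textup{(i)--(iv)} hold if and only if $n\le\min\{p,\gamma\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Translation is continuous in $L^1$, so (K2) holds. Apply Proposition~\ref{prop:criteria}.
\end{proof}

The experiments in \cite[Section 6]{MFM} use a Gaussian kernel and the bump function, which is $\rho(z)=\exp(-1/(1-(z/a)^2))$ for $|z|<a$ and zero elsewhere. For $a=1$ we have $\rho''(z)=(6z^4-2)(1-z^2)^{-4}\rho(z)$. Hence $p=2$, and $\rho''<0$ for $|z|<3^{-1/4}a$, where $3^{-1/4}>1/2$. For this model, every bounded stationary solution on the line or the plane has finitely many values, separated by at least $a$. On $\R^n$ with $n\ge3$, there is a bounded, $L^\infty$-stable local Nash equilibrium with a strategic gradient.

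\subsection{Counterexamples with weakened conditions}

The profile $u(x)=x$ on $\R$, from \cite[Section 7.2]{MFM}, shows that the one-sided bound in Theorem~\ref{thm:banded} cannot be dropped. The next two examples show that, in each direction, the approximate evenness of $\rho$ at zero cannot simply be omitted.

\begin{example}[Parabolicity without bands]
Let $\Omega=\R$. Let $K(x,y)=1$ when $|\lfloor x\rfloor-\lfloor y\rfloor|\le1$, and $K(x,y)=0$ otherwise. This kernel satisfies (K1) and is $2$-parabolic. Put $z_i=4^{-i}$ for $i\ge0$ and $z_i=2\cdot4^i$ for $i<0$. This sequence lists each of $1,\frac12,\frac14,\dots$ exactly once, and $z_{i-1}\le4z_i$. Set
\[
f(z)=z\ \text{ on }[0,1],\qquad f(-z_i)=-z_{i-1},\qquad f(z)=0\ \text{ for }|z|\ge2,
\]
and interpolate linearly. Then (R1) holds with $a=2$ and $L=8$. The profile equal to $\sum_{l<i}z_l$ on $[i,i+1)$ is bounded and is not banded. It is stationary because $f(z_{i-1})+f(-z_i)=0$. Thus Theorem~\ref{thm:banded} fails without the second inequality in (R2).
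\end{example}

\begin{example}[Bands without parabolicity]
Suppose that $|f(-z)|\le\lambda f(z)$ for $0<z\le\sigma$, with $\lambda<1$. Suppose also that $K(x,y)=0$ for $|x-y|>\delta$. In the proof of Lemma~\ref{lem:level}, replace $\phi^p$ by $\zeta(x)=e^{-\eta|x|}$, where $\eta>0$ and $\lambda e^{\eta\delta}\le1$. Then $\zeta(y)|f(-z)|\le\zeta(x)f(z)$ whenever $K(x,y)>0$ and $0<z\le\sigma$. Hence \eqref{eq:Q} holds on $\{K>0\}$ with $C_1=0$. Since $\zeta$ is integrable and bounded away from zero on bounded sets, the rest of that proof applies. So bounded stationary solutions are banded in every dimension, and Theorem~\ref{thm:gradient} fails without (R3).
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, the large-scale relational structure decides whether coordination forces bounded equilibria into bands. The recognition function enters this decision only through the order of its maximum. With Gaussian or bounded finite-range interactions, the absence of gradients found in \cite{MFM} extends to every domain in the line or the plane. For $p=2$ it fails on $\R^3$, and heavy-tailed interactions make it fail on $\R^2$.

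Several questions remain. The collapse \eqref{eq:collapse} holds in time average, and we do not prove convergence to a single profile. The equilibria of Theorem~\ref{thm:stable} are local Nash equilibria, and we do not know whether the Gaussian kernel on $\R^3$ admits a bounded gradient in which every player uses a global best response. Finally, our gradients are supported by finely interlaced populations, and we do not know whether they can arise from continuous initial data.

\begin{thebibliography}{9}
\bibitem{AFS} A. Adriani, F. Fischer, and A. G. Setti. Characterizations of $p$-parabolicity on graphs. arXiv:2507.13696.
\bibitem{BHT} V. D. Blondel, J. M. Hendrickx, and J. N. Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. arXiv:0907.4662.
\bibitem{CD} G. Choquet and J. Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris}, 250:799--801, 1960.
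\bibitem{GS} T. Gallay and S. Slijep\v{c}evi\'c. Distribution of energy and convergence to equilibria in extended dissipative systems. arXiv:1212.1573.
\bibitem{HO} J. M. Hendrickx and A. Olshevsky. On symmetric continuum opinion dynamics. arXiv:1311.0355.
\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MFM} J. S. McAlister, N. H. Fefferman, and T. Mengesha. Nonlinear nonlocal diffusion equations for the analysis of coordination. arXiv:2506.13929.
\bibitem{RS} X. Ros-Oton and Y. Sire. Entire solutions to semilinear nonlocal equations in $\R^2$. arXiv:1505.06919.
\bibitem{SFH} H. Schawe, S. Fontaine, and L. Hern\'andez. The bridges to consensus: Network effects in a bounded confidence opinion dynamics model. arXiv:2102.10910.
\end{thebibliography}

\appendix
\section{Proofs of the main results}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair} (Pairwise dissipation)}]
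The claim is clear if $v'=0$. Otherwise $z=v-v'\le\sigma$ and $v'\le\sigma$. Put $d=|\xi-\xi'|$. By (R2), the left side is at least
\[
f(z)\Big[\xi^pz(1-C_0v')-\big((\xi')^p-\xi^p\big)v'(1+C_0z)\Big]
\ \ge\ \tfrac12\xi^pzf(z)-2\sigma p\,f(z)(\xi+d)^{p-1}d .
\]
Let $\lambda=1/(2^{p+2}p\sigma)$. If $d\le\lambda z\xi$, then $d\le\xi$, and the subtracted term is at most $\frac14\xi^pzf(z)$. If $d>\lambda z\xi$, then $z(\xi+d)\le(\lambda^{-1}+\sigma)d$. Since $f(z)\le C_0z^{p-1}$, the subtracted term is then at most $C_1d^p$ with $C_1=2\sigma pC_0(\lambda^{-1}+\sigma)^{p-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:level} (Collapse above each level)}]
The claim is trivial for levels $c\ge\sup u$. It therefore suffices to assume it at level $c+\sigma$, for all $I$, and to deduce it at level $c+\sigma/2$. Write $z=u(x,t)-u(y,t)$. Since $f(-z)$ is uniformly small for $z>0$ outside a large compact subinterval of $(0,a)$, the assumption shows that
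\[
F=|f(-z)|\,\chi_{\{z>0,\ u(x,t)>c+\sigma\}}
\]
is negligible.

Let $v=(u-c)_+$ and $\bar v=\sup v$. Given a bounded set $B$, take a cutoff $\phi$ with $\phi=1$ on $B$. Multiply \eqref{eq:main} by $\phi(x)^pv(x,t)$ and integrate. Exchanging $x$ and $y$ where $z<0$ gives
\begin{equation}\label{eq:energy}
\int_0^T\iint_{\{z>0\}}KQ
=\frac12\int_\Omega\phi^p\big(v(\cdot,0)^2-v(\cdot,T)^2\big)\le\frac{\bar v^2}2\int_\Omega\phi^p,
\end{equation}
where $Q=\phi(x)^pv(x,t)f(z)-\phi(y)^pv(y,t)|f(-z)|$. The integrals converge absolutely because $\phi$ has bounded support. Using Lemma~\ref{lem:pair} where $u(x,t)\le c+\sigma$, we have on $\{z>0\}$
\begin{equation}\label{eq:Q}
\begin{split}
Q\ \ge\ &\tfrac14\phi(x)^p\big(v(x,t)-v(y,t)\big)f(z)\,\chi_{\{u(x,t)\le c+\sigma\}}\\
&-C_1|\phi(x)-\phi(y)|^p-\bar v\,\phi(y)^pF .
\end{split}
\end{equation}
The first term on the right is nonnegative, since $v(x,t)-v(y,t)=\min\{z,v(x,t)\}$. Let
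\[
\Sigma=\{(x,y,t):c+\sigma/2<u(x,t)\le c+\sigma,\ z\in I\}.
\]
At points of $\Sigma$ with $x\in B$, that term is at least $m=\frac14\min\{\sigma/2,\min I\}\min_If>0$. Insert \eqref{eq:Q} into \eqref{eq:energy} and divide by $T$. As $F$ is negligible,
\[
m\limsup_{T\to\infty}\frac1T\int_0^T\iint_{B\times B}K\chi_\Sigma\ \le\ C_1\E(\phi).
\]
Parabolicity makes the right side arbitrarily small, so $\chi_\Sigma$ is negligible. Together with the assumption at level $c+\sigma$, this proves the claim at level $c+\sigma/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:small} (Cutoffs of small energy)}]
It suffices to show that every subsequence has a further subsequence that tends to $0$ a.e. We may assume that $\phi_j(x)-\phi_j(y)\to0$ a.e.\ on $\{K>0\}$. Cover $\Omega$ by countably many balls $U$ as in (K2), and let $m_j(U)$ be the mean of $\phi_j$ on $U$. By dominated convergence, $\phi_j-m_j(U)\to0$ a.e.\ in $U$. Hence $m_j(U)-m_j(U')\to0$ whenever $U$ and $U'$ meet. Since $\Omega$ is connected, a further subsequence of $\phi_j$ converges a.e.\ to a constant $m$.

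Suppose that $m>0$. Then $\psi_j=\min\{\phi_j/m,1\}$ tends to $1$ a.e., and $\E(\psi_j)\to0$. For bounded $B$, the cutoffs $\psi_j+(1-\psi_j)\chi_B$ equal $1$ on $B$, and their energies tend to $0$ by \eqref{eq:Lp}. This makes $K$ $p$-parabolic, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:split} (Splitting the population)}]
We first find a countable partition of $\Omega$ into cells of positive measure and diameter at most $1/j$, and a kernel $K_j\ge0$ that is constant on products of cells, such that
\begin{equation}\label{eq:step}
\|K-K_j\|_{L^1(\Omega\times\Omega)}\le3/j .
\end{equation}
Let $\Omega_1,\Omega_2,\dots$ be the intersections of $\Omega$ with the half-open unit lattice cubes. Choose $N_l$ so that $\sum_{m>N_l}\iint_{\Omega_l\times\Omega_m}K\le2^{-l}/j$. Set $K_j=0$ on $\Omega_l\times\Omega_m$ if $m>N_l$ or $l>N_m$. These blocks contribute at most $2/j$ to the error. On each remaining block, approximate $K$ in $L^1$ within $2^{-l-m}/j$ by a nonnegative function that is constant on products of dyadic cubes of one generation. Each index $l$ occurs in only finitely many remaining blocks, so one sufficiently fine dyadic subdivision of $\Omega_l$ serves for all of them. Nonempty cells have positive measure because $\Omega$ is open. This proves \eqref{eq:step}.

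Divide each cell $P$ into two sets $P^\pm$ with $|P^\pm|=\int_P\theta^\pm\ge\theta_*|P|$. Put $\hat A_j^\pm=\bigcup_PP^\pm$ and $A_j^\pm=\hat A_j^\pm\setminus D_j$. Testing against continuous functions of compact support, which are dense in $L^1$, gives $\chi_{A_j^\pm}\wstar\theta^\pm$.

Fix a sign, and extend $\psi_j$ by zero to $\hat A_j^\pm$. This increases its energy by at most $2\bar k|D_j|$. Let $\phi_j$ be the cutoff on $\Omega$ whose value on each cell $P$ is the mean of $\psi_j$ over $P^\pm$. Jensen's inequality on each product of cells gives
\[
\iint_{\Omega\times\Omega}K_j|\phi_j(x)-\phi_j(y)|^p\le\theta_*^{-2}\iint_{\hat A_j^\pm\times\hat A_j^\pm}K_j|\psi_j(x)-\psi_j(y)|^p .
\]
All the differences have modulus at most $1$, so \eqref{eq:step} yields
\[
\E(\phi_j)\le\frac3j+\theta_*^{-2}\Big(\E_{A_j^\pm}(\psi_j)+2\bar k|D_j|+\frac3j\Big)\longrightarrow0 .
\]
Let $B'$ be the set of points of $\Omega$ within distance $1$ of $B$. Then $\int_{B\cap A_j^\pm}\psi_j\le\int_{B'}\phi_j$, which tends to $0$ by Lemma~\ref{lem:small}.
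\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:barrier} (Barriers)}]
Fix $j$ and a sign. Let $A=A_j^\pm$ and $q=MK(\cdot,D_j)$, so that $\|q\|_{L^1}\le M\bar k|D_j|$. Take a minimizing sequence $\psi_m$, among cutoffs on $A$, for the convex functional
\[
\mathcal J(\psi)=\frac1{2p}\E_A(\psi)-\int_Aq\psi .
\]
The pairs $(\psi_m,\ \psi_m(x)-\psi_m(y))$ are bounded in the reflexive space
\[
L^p(A,e^{-|x|}dx)\times L^p(A\times A,K\,dy\,dx).
\]
By Mazur's lemma, after passing to convex combinations and subsequences, we may assume that they converge in norm and a.e. The new sequence is still a minimizing sequence of cutoffs. Thus $\psi_m\to h$ a.e.\ for some $h:A\to[0,1]$, with $\E_A(\psi_m-h)\to0$ and $\mathcal J(h)=\inf\mathcal J\le0$. In particular,
\begin{equation}\label{eq:henergy}
\E_A(h)\le2pM\bar k|D_j| .
\end{equation}

For bounded $B\subset A$ and $0<t<1$, the functions $\psi_m+t(1-\psi_m)\chi_B$ are cutoffs. Letting $m\to\infty$ and using \eqref{eq:Lp} gives $\mathcal J(h+t(1-h)\chi_B)\ge\mathcal J(h)$. Differentiating at $t=0$, we find
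\[
\int_B(1-h(x))\Big[\int_AK(x,y)\langle h(x)-h(y)\rangle\,dy-q(x)\Big]dx\ge0 .
\]
Since $B$ is arbitrary, the bracket is nonnegative a.e.\ on $\{h<1\}$. It stays nonnegative when the inner integral is restricted to $\{h<1\}$, because the discarded integrand is nonpositive. Moreover, $K(x,\{h<1\})>0$ for a.e.\ $x\in\{h<1\}$. This follows by considering each ball in a countable cover given by (K2). Let $G_j^\pm$ be the set $\{h<1\}$ with these two exceptional null sets removed, and let $h_j^\pm$ be the restriction of $h$. The two required inequalities then hold at every point of $G_j^\pm$.

It remains to identify the weak-$*$ limit. For each $j$, choose a cutoff $\psi$ from the minimizing sequence with
\[
\E_A(\psi)\le\E_A(h)+1/j,\qquad\int_{A\cap\{|x|<j\}}|\psi-h|\le1/j .
\]
By \eqref{eq:henergy} and Lemma~\ref{lem:split}, we get $|B\cap(A_j^\pm\setminus G_j^\pm)|\le\int_{B\cap A}h\to0$ for each bounded $B$. So $\chi_{G_j^\pm}$ has the same weak-$*$ limit as $\chi_{A_j^\pm}$.
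\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:change} (Change of variable)}]
By \eqref{eq:expansion}, there is $C_2>0$ such that $\pm f(\pm z)\ge\kappa\langle z-C_2z^2\rangle$ for small $|z|$. For $z=b(h)-b(h')$ we have
\[
z=\epsilon(1-h/2)(h-h')+\frac\epsilon4(h-h')^2,\qquad|z|\le\epsilon|h-h'| .
\]
Hence $z-C_2z^2\ge\epsilon(1-h/2)(h-h')$ when $\epsilon\le1/(4C_2)$. The claim follows because $\langle\cdot\rangle$ is increasing.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:criteria} (Criteria for parabolicity)}]
(a) The energy of $\chi_{\{|x|<N\}}$ tends to $0$ as $N\to\infty$, by dominated convergence.

(b) Let $R=R(x)=|x|+16$ and $\ell(x)=\log\log\log R$. For $|y|\ge|x|$, the concavity of $\log\log$ gives
\[
0\le\ell(y)-\ell(x)\le\frac{\log(1+|x-y|/R)}{\log R\,\log\log R}.
\]
Splitting the integral at $|w|=R$ and using $p\ge n$, we find
\[
\int_{\R^n}(1+|w|)^{-2n}\log^p(1+|w|/R)\,dw\le CR^{-n}\log R .
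\]
Therefore
\[
\E(\ell)\le C\int_{\R^n}\frac{dx}{R^n(\log R)^{p-1}(\log\log R)^p}<\infty,
\]
since $p\ge2$. The cutoff $\min\{1,(2-\ell/N)_+\}$ equals $1$ on $\{\ell\le N\}$, and its energy is at most $N^{-p}\E(\ell)$.

(c) In the first case put $\gamma=p$, so that $\gamma<n$ in both cases. Let $B_i$ be the ball of radius $2^i$ about $0$, and let $\phi$ be a cutoff equal to $1$ on $B_0$. We claim that, for $i\ge0$,
\[
\iint_{B_i\times B_{i+1}}|\phi(x)-\phi(y)|^p\le C\,2^{i(n+\gamma)}\E(\phi).
\]
In the second case this is immediate from the lower bound on $K$. In the first case, $\omega(w)=\|\phi(\cdot+w)-\phi\|_{L^p}$ satisfies $\omega(Nw)\le N\omega(w)$ for integers $N\ge1$. Hence $\int_{|w|<N\delta}\omega^p\le N^{n+p}\E(\phi)/\lambda$, and we take $N=\lceil3\cdot2^i/\delta\rceil$.

By Jensen's inequality, the means $m_i$ of $\phi$ over $B_i$ satisfy $|m_i-m_{i+1}|\le C2^{-i(n-\gamma)/p}\E(\phi)^{1/p}$. Since $m_0=1$ and $m_i\to0$, summing gives a positive lower bound for $\E(\phi)$.
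\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gradient} (Existence of strategic gradients)}]
\emph{Step 1: two players with different neighborhoods.}
Suppose that $K(x,\cdot)/k(x)$ were the same function $m\in L^1(\Omega)$ for all $x$. By symmetry, $k(y)=m(y)\int_\Omega k$ for a.e.\ $y$. Then $\iint K<\infty$, contrary to Proposition~\ref{prop:criteria}(a). Since $\Omega$ is connected, the map $x\mapsto K(x,\cdot)/k(x)$ is therefore nonconstant on some ball in $\Omega$. So there are points $x_0,x_1$ in this ball and a set $E\subset\Omega$ with
\[
K(x_0,E)/k(x_0)\ne K(x_1,E)/k(x_1).
\]
Let $V_j$ be the open $1/j$-neighborhood of the segment $[x_0,x_1]$. We consider only large $j$, for which all $V_j$ lie in one compact subset of $\Omega$. If $n\ge2$, let $D_j=V_j$. If $n=1$, let $D_j$ be a dense open subset of $V_j$ of measure at most $1/j$. In both cases $|D_j|\to0$.

\medskip\noindent\emph{Step 2: the strategy levels.}
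Choose $\alpha,\beta\in(a/2,a)$ and $\tau\in\{-1,1\}$ with $\tau f'(\alpha)>0$ and $\tau f'(-\beta)>0$. This is always possible with $\tau=-1$, by the mean value theorem on $[a/2,a]$ and $[-a,-a/2]$. Next choose $r,\mu,\Lambda>0$ such that
\begin{align}
&\alpha+\beta-3r>a,\qquad\max\{\alpha,\beta\}+3r<a,\label{eq:c1}\\
&\tau f'\ge\mu\quad\text{within distance $3r$ of $\alpha$ and of $-\beta$},\label{eq:c2}\\
&|f'|<\Lambda|f|\quad\text{within distance $3r$ of $-\alpha$ and of $\beta$},\label{eq:c3}\\
&f'(z)>\Lambda|f(z)|\quad\text{for }0<|z|\le3r.\label{eq:c4}
\end{align}
To do so, first arrange \eqref{eq:c1}--\eqref{eq:c3} and then decrease $r$. This gives \eqref{eq:c4}, because $f'(z)/|f(z)|\to\infty$ as $z\to0$ by (R3).

For $\vartheta\in[0,1]$ and $|s|\le r$, define
\[
\Phi(\vartheta,s)=\vartheta f(s+\alpha)+(1-\vartheta)f(s-\beta).
\]
Then $\tau\partial_s\Phi\ge\mu$ and $\partial_\vartheta\Phi>0$, and $\Phi(\theta_0,0)=0$ for some $\theta_0\in(0,1)$. Fix $\eta\in(0,1-\theta_0)$ so small that $|\Phi(\vartheta,0)|<\mu r/2$ for $\vartheta\in[\theta_0,\theta_0+\eta]$. Put
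\[
\theta=\theta_0+\eta\chi_E,\qquad \vartheta(x)=\frac1{k(x)}\int_\Omega K(x,y)\theta(y)\,dy .
\]
For each $x$, the function $\Phi(\vartheta(x),\cdot)$ has a unique zero $s_*(x)$, and $|s_*(x)|<r/2$. Since $\vartheta(x_0)\ne\vartheta(x_1)$ and $\partial_\vartheta\Phi>0$, we have $s_*(x_0)\ne s_*(x_1)$. Set
\[
\delta=\tfrac13|s_*(x_0)-s_*(x_1)|,\qquad
\epsilon=\min\Big\{r,\epsilon_0,\frac{\mu\delta}{2L}\Big\},\qquad
M=\frac{\|f\|_\infty}{\kappa}\Big(\frac2\epsilon\Big)^{p-1}.
\]
Note that $0<\delta<r/3$.

\medskip\noindent\emph{Step 3: the two populations.}
Apply Lemma~\ref{lem:barrier} with these $\theta$, $D_j$, and $M$. By (K2), the functions $K(x,\cdot)/k(x)$ with $x\in\bigcup_jV_j$ lie in a compact subset of $L^1(\Omega)$. Weak-$*$ convergence of a bounded sequence is uniform on such a set. Hence, uniformly for $x\in V_j$,
\[
\frac{K(x,G_j^-)}{k(x)}-\vartheta(x)\to0,\qquad
\frac{K(x,G_j^+)}{k(x)}-(1-\vartheta(x))\to0,\qquad
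\frac{K(x,D_j)}{k(x)}\to0 .
\]
Let $e_j$ be the supremum over $V_j$ of the sum of the moduli of these three quantities. Fix $j$ so large that
\begin{equation}\label{eq:ej}
\|f\|_\infty e_j<\mu\delta/2,\qquad(\mu+L)e_j\le\mu/2,
\end{equation}
and drop the index $j$. Put $b^\pm=b\circ h^\pm$, so that $0\le b^\pm\le\epsilon$. Lemmas~\ref{lem:barrier} and~\ref{lem:change}, with $1-h/2\ge1/2$, give
\begin{equation}\label{eq:barriers}
\begin{aligned}
\int_{G^-}K(x,y)f(b^-(x)-b^-(y))\,dy&\ge\|f\|_\infty K(x,D)&&\text{for }x\in G^-,\\
\int_{G^+}K(x,y)f(b^+(y)-b^+(x))\,dy&\le-\|f\|_\infty K(x,D)&&\text{for }x\in G^+.
\end{aligned}
\end{equation}
Give each player an interval of strategies,
\[
W(x)=\begin{cases}
[-\alpha,\,-\alpha+b^-(x)]&x\in G^-,\\
[-r,\,r]&x\in D,\\
[\beta-b^+(x),\,\beta]&x\in G^+,\\
\{2a\}&\text{otherwise}.
\end{cases}
\]
Let $\mathcal X$ be the set of profiles with $u(x)\in W(x)$ a.e. It is a nonempty closed convex subset of $L^1(\Omega,e^{-|x|}dx)$. For $u\in\mathcal X$, define
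\[
H_u(x,s)=\int_\Omega K(x,y)f(s-u(y))\,dy,\qquad(x,s)\in\Omega\times\R .
\]
Then $g[u](x)=-H_u(x,u(x))$.

\medskip\noindent\emph{Step 4: $H_u(x,\cdot)$ has exactly one zero in $W(x)$.}
All strategies other than $2a$ lie below $a$. So the players with strategy $2a$ exert and feel no force, and $H_u(x,2a)=0$.

Let $x\in V$ and $|s|\le r$. Since $f$ is Lipschitz, \eqref{eq:c2} and \eqref{eq:ej} give
\begin{align*}
|H_u(x,s)-k(x)\Phi(\vartheta(x),s)|&\le(L\epsilon+\|f\|_\infty e_j)\,k(x)<\mu\delta\,k(x),\\
\tau\,\partial_sH_u(x,s)&\ge\mu K(x,G^-\cup G^+)-LK(x,D)\ge\mu k(x)/2 .
\end{align*}
Also $\pm\tau\Phi(\vartheta(x),s_*(x)\pm\delta)\ge\mu\delta$. Hence $H_u(x,\cdot)$ has exactly one zero in $[-r,r]$, and this zero is within $\delta$ of $s_*(x)$.

Now let $x\in G^-$ and $s\in W(x)$. By \eqref{eq:c1}, only $y\in G^-\cup D$ contribute to $H_u(x,s)$. These players have $u(y)\ge-\alpha$, so $H_u(x,-\alpha)\le0$. At the right endpoint $s=-\alpha+b^-(x)$, we have $s-u(y)\ge b^-(x)-b^-(y)$ for a.e.\ $y\in G^-$. Since $f$ is increasing on $[-\epsilon,\epsilon]$, \eqref{eq:barriers} gives $H_u(x,s)\ge0$ there. So a zero exists.

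For uniqueness, observe that
\[
\partial_s\big(e^{-\Lambda s}f(s-u(y))\big)=e^{-\Lambda s}\,(f'-\Lambda f)(s-u(y)).
\]
For $y\in D$, the argument $s-u(y)$ is within $2r$ of $-\alpha$, where $f<0$, so this derivative is positive by \eqref{eq:c3}. For $y\in G^-$, it is positive by \eqref{eq:c4}, except possibly when $s=u(y)$. The values of $u$ on $G^-$ lie in the compact interval $[-\alpha,-\alpha+\epsilon]$. Hence, for $s<s'$ in $W(x)$,
\begin{equation}\label{eq:mono}
e^{-\Lambda s'}H_u(x,s')-e^{-\Lambda s}H_u(x,s)\ge c(s,s')\,K(x,G^-)>0,
\end{equation}
where $c(s,s')>0$ does not depend on $u$. So the zero is unique.

For $x\in G^+$, the same reasoning gives $H_u(x,\beta-b^+(x))\le0\le H_u(x,\beta)$. The analogue of \eqref{eq:mono} holds with the factor $e^{\Lambda s}$, because $f>0$ near $\beta$.

\medskip\noindent\emph{Step 5: a fixed point.}
The functions $H_u$ are uniformly bounded, and
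\[
|H_u(x,s)-H_u(x',s')|\le\|f\|_\infty\|K(x,\cdot)-K(x',\cdot)\|_{L^1}+L\bar k|s-s'| .
\]
By the Arzel\`a--Ascoli theorem, their closure $\mathcal H$ under locally uniform convergence is compact. The endpoint inequalities and monotonicity bounds of Step 4 do not depend on $u$, so they pass to every $H\in\mathcal H$. Thus $H(x,\cdot)$ has a unique zero $Z_H(x)\in W(x)$. The function $Z_H$ is measurable, since the sign of $H(x,s)$ determines on which side of $Z_H(x)$ a point $s\in W(x)$ lies.

If $H_m\to H$ in $\mathcal H$, then every limit point of $Z_{H_m}(x)$ is a zero of $H(x,\cdot)$ in $W(x)$. So $Z_{H_m}\to Z_H$ pointwise, and also in $\mathcal X$ by dominated convergence. If $u_m\to u$ in $\mathcal X$, then $H_{u_m}\to H_u$ pointwise, and so in $\mathcal H$ by equicontinuity. Therefore $u\mapsto Z_{H_u}$ is a continuous map of $\mathcal X$ into a compact subset of itself. By Schauder's theorem it has a fixed point $u$.

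We take the representative $u(x)=Z_{H_u}(x)$, which is defined for every $x$ and leaves $H_u$ unchanged. Then $g[u]=0$ everywhere. For $x\in V$, let $\tilde u(x)$ be the zero of $H_u(x,\cdot)$ in $[-r,r]$. This function is continuous, because $H_u$ is continuous and the zero is unique. It agrees with $u$ on $D$. Finally, $|\tilde u(x_0)-\tilde u(x_1)|\ge3\delta-2\delta>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable} (Stable strategic gradients)}]
Carry out the preceding construction with $\beta=\alpha$ and $\tau=1$. Every difference $z=u(x)-u(y)$ either lies within $2r$ of $0$, $\alpha$, or $-\alpha$, or satisfies $|z|>a+r$ by \eqref{eq:c1}. In each case $f$ is nondecreasing on $[z-r,z+r]$, by \eqref{eq:c4}, \eqref{eq:c2}, or (R1).

It follows that the payoff $\int_\Omega K(x,y)\rho(u(x)+s-u(y))\,dy$ is concave in $s\in[-r,r]$. Its derivative at $s=0$ is $g[u](x)=0$. This proves (a).

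For (b), let $w=v-u$. As long as $\|w(\cdot,t)\|_\infty\le r/2$,
\[
w_t(x)=-\int_\Omega K(x,y)\big[f(z+w(x)-w(y))-f(z)\big]\,dy\le L\int_\Omega K(x,y)\,(w(y)-w(x))_+\,dy .
\]
So $w$ satisfies \eqref{eq:max}, and in the same way so does $-w$. The maximum principle gives $\|w(\cdot,t)\|_\infty\le\|w(\cdot,0)\|_\infty<r/2$ up to the first time at which the norm reaches $r/2$. Since $w_t$ is bounded, the norm is continuous in $t$, so there is no such time.
\end{proof}

\end{document}
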